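# A Short Proof of the Incentive Guarantees for ρ-Shapley Fair Model Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative *machine learning* (ML), parties pool their data and can be repaid with trained models instead of money. Sim, Zhang, Chan, and Low (2020) proved that rewards proportional to a power $\rho$ of the Shapley value, scaled so that a top contributor receives the best model, are fair. They are also individually rational and stable when $\rho$ is small enough. This paper gives a shorter, self-contained proof of the whole theorem. One known identity, which takes a single subtraction to verify, replaces three permutation-swapping arguments. The hardest property, strict monotonicity, then reduces to a one-line inequality with no case analysis. The proof applies to every $\rho>0$ and shows that the thresholds for rationality and stability are exact.

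## 1. Introduction

Hospitals, farms, and firms often hold too little data to train a good model alone. They can pool what they have, but an owner of costly data will join only if its return reflects what it brings. Sim et al. (2020) proposed to repay each party with a model whose quality depends on the party's Shapley value. Since models can be copied for free, a top contributor can receive the best model, and the other rewards are scaled relative to it. Their main theorem lists the incentives that this scheme provides. Most of its proof concerns fairness, which raises two questions.

*How do we compare the Shapley values of two parties?* The original proof pairs up permutations by swapping two parties. It does so once for symmetry, once for strict desirability, and once to compare the parties' gains when one of them improves its data. We read all three comparisons off one formula for the difference of two Shapley values.

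*Why does better data earn a strictly better reward?* Better data raises a party's Shapley value, but it can also raise the largest Shapley value, by which the reward is normalized. The original proof follows the top contributors before and after the change, compares several ratios, and examines when all the inequalities can be tight. We instead compute the normalized Shapley value that the party would need just to keep its old reward, and check in one line that the party exceeds it.

This paper contributes:

- A complete proof of Theorem 1 of Sim et al. (2020) from the definition of the Shapley value, relying on no other result (Sec. 4.2 and Appendices A and B); and
- A comparison with the original argument, and an account of which other measures of contribution the proof covers (Sec. 5).

The later proofs known to us for rewards of this form follow the original one. Tay et al. (2022) adapt it to synthetic data rewards, and Filter et al. (2025) repeat its steps for a ratio-based variant. The difference formula is not new: see Lemma 1 of Jia et al. (2019). The comparison of gains is the *party monotonicity* property of Sim et al. (2020), who also work with the difference of two valuations. Deducing such a comparison from linearity and desirability is familiar in cooperative game theory (see Casajus & Huettner, 2013). Our additions are the break-even argument and the use of a single formula for all three comparisons.

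## 2. Problem Formulation

Let $N\triangleq\{1,\dots,n\}$ be the set of parties. Each *coalition* $C\subseteq N$ has data of value $v_C$. We abbreviate $v_{\{i\}}$ to $v_i$ and $C\cup\{i\}$ to $C+i$. Throughout, a *valuation* $v$ satisfies
$$v_\emptyset=0,\qquad v_C\le v_{C'}\ \text{ whenever } C\subseteq C',\qquad v_N>0 .$$
Sim et al. (2020) take $v_C$ to be the information gain on the model parameters, which has the first two properties. The third excludes only $v\equiv0$, where their reward formula is undefined. Submodularity is not assumed.

As in their theorem, all $n$ parties collaborate. The value of the model given to party $i$ is denoted by $r_i$.

## 3. Measuring Contributions with the Shapley Value

The Shapley value (Shapley, 1953) of party $i$ is its expected marginal contribution to its predecessors in a uniformly random ordering of $N$. A given set of $c$ other parties is the set of predecessors with probability $w_c\triangleq c!\,(n-1-c)!/n!>0$. So, for any real function $u$ on coalitions,
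$$\phi_i(u)=\sum_{C\subseteq N\setminus\{i\}}w_{|C|}\,(u_{C+i}-u_C). \tag{1}$$
This expression is linear in $u$. For a valuation $v$, write $\phi_i\triangleq\phi_i(v)$ and $\phi^*\triangleq\max_{i\in N}\phi_i$.

When $u=v$, every term of (1) is non-negative. Hence $\phi_i\ge0$, with equality exactly when all marginal contributions of $i$ vanish. Building up a coalition one member at a time gives
$$(\forall j\in C\ \ \phi_j=0)\ \Rightarrow\ v_C=0 . \tag{2}$$
In particular, $\phi^*>0$ because $v_N>0$.

**Proposition 1** (cf. Jia et al., 2019). *For any real function $u$ on coalitions and any $i\ne j$,*
$$\phi_i(u)-\phi_j(u)=\sum_{C\subseteq N\setminus\{i,j\}}\big(w_{|C|}+w_{|C|+1}\big)\,(u_{C+i}-u_{C+j}). \tag{3}$$

Appendix A verifies this identity.

## 4. Reward Scheme and Its Guarantees

### 4.1 Incentives

The following conditions and their labels are those of Sim et al. (2020), stated for the grand coalition $N$.

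- **R1 Non-negativity.** $r_i\ge0$ for all $i$.
- **R2 Feasibility.** $r_i\le v_N$ for all $i$.
- **R3 Weak Efficiency.** $r_i=v_N$ for some $i$.
- **R4 Individual Rationality.** $r_i\ge v_i$ for all $i$.

#### 4.1.1 Fairness

Fairness consists of four requirements, imposed for every party $i$ and every party $j\neq i$.

- **F1 Uselessness.** If $v_{C+i}=v_C$ for all $C\subseteq N\setminus\{i\}$, then $r_i=0$.
- **F2 Symmetry.** If $v_{C+i}=v_{C+j}$ for all $C\subseteq N\setminus\{i,j\}$, then $r_i=r_j$.
- **F3 Strict Desirability.** If $v_{C+i}\ge v_{C+j}$ for all $C\subseteq N\setminus\{i,j\}$, strictly for at least one $C$, then $r_i>r_j$.
- **F4 Strict Monotonicity.** Let valuations $v$ and $v'$ give party $i$ the rewards $r_i$ and $r'_i$. Suppose that $v'_C=v_C$ and $v'_{C+i}\ge v_{C+i}$ for all $C\subseteq N\setminus\{i\}$, with strict inequality for at least one $C$. If $v'_N>r_i$, then $r'_i>r_i$.

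Together they form one incentive condition.

- **R5 Fairness.** F1 to F4 all hold.

For $\rho>0$, rewards are called *$\rho$-Shapley fair* if there is a $k>0$ with $r_i=k\phi_i^\rho$ for all $i$. The case $\rho=1$ is *(pure) Shapley fairness*.

#### 4.1.2 Stability and Group Welfare

- **R6 Stability of the Grand Coalition.** If $i\in C$ and $\phi_i=\max_{j\in C}\phi_j$, then $r_i\ge v_C$.
- **R7 Group Welfare.** The sum $\sum_{i\in N}r_i$ is as large as feasibility allows.

### 4.2 Guarantees for All Incentives

Let $C_i\triangleq\{j\in N\mid\phi_j\le\phi_i\}$ and $M\triangleq\{i\in N\mid 0<\phi_i<\phi^*\}$. Define
$$\rho_r\triangleq\min_{i\in M}\frac{\log(v_i/v_N)}{\log(\phi_i/\phi^*)},\qquad \rho_s\triangleq\min_{i\in M}\frac{\log(v_{C_i}/v_N)}{\log(\phi_i/\phi^*)},$$
with $\log0=-\infty$ and $\min\emptyset=+\infty$. Sim et al. (2020) write these minima over $N$, but the quotients are undefined outside $M$. We will prove that parties outside $M$ place no restriction on $\rho$.

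**Theorem 1** (Sim et al., 2020). *Give each party $i\in N$ the reward*
$$r_i\triangleq(\phi_i/\phi^*)^\rho\,v_N .$$
*For every $\rho>0$, these rewards are $\rho$-Shapley fair and satisfy R1 to R3 and R5. Moreover:*

- *they are purely Shapley fair if $\rho=1$;*
- *they satisfy R4 if and only if $\rho\le\rho_r$;*
- *they satisfy R6 if and only if $\rho\le\rho_s$, in which case R4 also holds, since $\rho_s\le\rho_r$.*

*For $\rho=0$ (with $0^0=1$), the scheme satisfies R7 and, provided $n\ge2$, violates R5.*

Appendix B contains the proof. The original statement restricts $\rho$ to at most $1$ and asserts the "if" directions. The last clause refers to the scheme as a rule on all valuations, since equal rewards are appropriate when all parties are identical.

## 5. Comparison and Discussion

**Comparison with the original proof.** The table lists the steps of the fairness proof in Appendices B and D.3 of Sim et al. (2020), and what replaces each. Our treatment of the other conditions is essentially their direct calculation, with the parties outside $M$ also covered.

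| Step | Sim et al. (2020) | This paper |
|---|---|---|
| F2 | Permutation swap with two cases | Terms of (3) are zero |
| F3 | Second swap with two cases | Signs of the terms of (3) |
| Party monotonicity | Third swap within a five-step chain | Signs of the terms of (3) |
| Normalization in F4 | Two auxiliary top parties, a cross-multiplication, and three further inequalities | The single line (6) |
| Strictness in F4 | Analysis of the equality cases | Not needed, as (6) is strict |

Our argument for F4 also never divides by a quantity that can vanish. The original divides by the old Shapley value of the new top party. That value is zero when a useless party becomes the top contributor, so this case needs a separate, easy check there.

**Other measures of contribution.** The proof uses nothing about the weights $w_c$ except that they are positive. It therefore applies unchanged to the Banzhaf value and to every semivalue (Dubey et al., 1981) with positive weights. Fairness properties of these semivalues before normalization are recorded by Sim et al. (2026).

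**Limitations.** A footnote of Sim et al. (2020) suggests, without proof, that in practice other solution concepts satisfying F1 to F4 can replace the Shapley value. Some restriction is needed. Let $f(x)\triangleq\max\{x,8x-14\}$. The scores $f(\phi_i)$ inherit F1 to F4 from the Shapley value, because $f$ is strictly increasing and $f(0)=0$.

Now take $n=2$, $v_1=2$, and $v_2=3$, and raise $v_N$ from $3$ to $5$. The Shapley values move from $(1,2)$ to $(2,3)$, and the scores from $(1,2)$ to $(2,10)$. With these scores and $\rho=1$, the reward of party $1$ falls from $3/2$ to $1$, contrary to F4.

## 6. Conclusion

The fairness of $\rho$-Shapley fair model rewards follows from the linearity and positive weights of the Shapley formula. One subtraction supplies every comparison between parties, and a break-even calculation handles the normalization by the largest Shapley value. The example in Sec. 5 shows that a nonlinear measure of contribution needs its own argument for the second step.

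## References

Casajus, A. and Huettner, F. Null players, solidarity, and the egalitarian Shapley values. *European Journal of Operational Research*, 229(1):58–61, 2013.

Dubey, P., Neyman, A., and Weber, R. J. Value theory without efficiency. *Mathematics of Operations Research*, 6(1):122–128, 1981.

Filter, B., Möller, R., and Özçep, Ö. L. A ratio-based Shapley value for collaborative machine learning – extended version. arXiv:2510.13261, 2025.

Jia, R., Dao, D., Wang, B., Hubis, F. A., Hynes, N., Gürel, N. M., Li, B., Zhang, C., Song, D., and Spanos, C. Towards efficient data valuation based on the Shapley value. In *Proc. AISTATS*, 2019. arXiv:1902.10275.

Shapley, L. S. A value for $n$-person games. In *Contributions to the Theory of Games*, volume 2, pp. 307–317. Princeton University Press, 1953.

Sim, R. H. L., Zhang, Y., Chan, M. C., and Low, B. K. H. Collaborative machine learning with incentive-aware model rewards. In *Proc. ICML*, pp. 8927–8936, 2020. arXiv:2010.12797.

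Sim, R. H. L., Fan, J., Tian, X., Xu, X., Jaillet, P., and Low, B. K. H. Incentivizing truthfulness and collaborative fairness in Bayesian learning. arXiv:2605.11889, 2026.

Tay, S. S., Xu, X., Foo, C. S., and Low, B. K. H. Incentivizing collaboration in machine learning via synthetic data rewards. In *Proc. AAAI*, 2022. arXiv:2112.09327.

## A. Proof of Proposition 1

Group the coalitions in (1) into pairs $C$ and $C+j$:
$$\phi_i(u)=\sum_{C\subseteq N\setminus\{i,j\}}\Big[w_{|C|}(u_{C+i}-u_C)+w_{|C|+1}(u_{C+i+j}-u_{C+j})\Big].$$
Subtract the same formula with $i$ and $j$ exchanged. The terms in $u_C$ and $u_{C+i+j}$ cancel, leaving (3). ∎

## B. Proof of Theorem 1

If $\rho=0$, every party receives $v_N$, the most that R2 allows, so R7 holds. Equal rewards violate F3 whenever its premise holds. For $n\ge2$, this happens for parties $2$ and $1$ under $v_C=\sum_{j\in C}j$. (This valuation is the information gain when each party $j$ observes its own $j$ independent fair bits of the parameter.)

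From now on, let $\rho>0$. The ratios $\phi_i/\phi^*$ lie in $[0,1]$ and at least one equals $1$, which gives R1 to R3. Taking $k=v_N/(\phi^*)^\rho$ gives $\rho$-Shapley fairness, which is pure when $\rho=1$.

### B.1 Proof of Individual Rationality (R4) and Stability (R6)

The premise of R6 says that $i\in C\subseteq C_i$. As $v$ is monotonic, R6 is equivalent to $r_i\ge v_{C_i}$ for all $i$. Also, $v_{C_i}\ge v_i$.

A party $i\notin M$ always has $r_i\ge v_{C_i}$: if $\phi_i=\phi^*$ then $r_i=v_N$, and if $\phi_i=0$ then $v_{C_i}=0$ by (2).

For $i\in M$ and $a\ge0$, taking logarithms and dividing by $\log(\phi_i/\phi^*)<0$ gives
$$r_i\ge a\iff\rho\le\frac{\log(a/v_N)}{\log(\phi_i/\phi^*)}. \tag{4}$$
The choices $a=v_i$ and $a=v_{C_i}$ give the criteria for R4 and R6. The quotient in (4) decreases in $a$, so $\rho_s\le\rho_r$.

### B.2 Proof of Fairness (R5)

**F1 to F3.** The premise of F1 gives $\phi_i=0$ by (1). The premises of F2 and F3 give $\phi_i=\phi_j$ and $\phi_i>\phi_j$, respectively, by (3). These relations pass to the rewards, because $x\mapsto kx^\rho$ is strictly increasing on $[0,\infty)$ and vanishes at $0$.

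**F4.** Use primes for quantities computed from $v'$. Let $u\triangleq v'-v$ and $\delta\triangleq\phi_i(u)$. By the premise, $u$ is non-negative, is not identically zero, and vanishes on coalitions without $i$. So (1) gives $\delta>0$, and (3) gives $\phi_j(u)\le\delta$ for every $j\neq i$. By linearity,
$$\phi'_i=\phi_i+\delta,\qquad \phi'^{*}\le\phi^*+\delta. \tag{5}$$

Let $t\triangleq(r_i/v'_N)^{1/\rho}\ge0$. This is the normalized Shapley value at which party $i$ would break even under $v'$. Since $v'_N>r_i$, we have $t<1$. Since $v'_N\ge v_N$, we have $t\le(r_i/v_N)^{1/\rho}=\phi_i/\phi^*$. With (5), these two bounds give
$$t\,\phi'^{*}\ \le\ t\,\phi^*+t\,\delta\ <\ \phi_i+\delta\ =\ \phi'_i . \tag{6}$$
Therefore $r'_i=(\phi'_i/\phi'^{*})^\rho\,v'_N>t^\rho\,v'_N=r_i$. ∎
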